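# On the Risk Bound for Learning with Privileged Information: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Pechyony and Vapnik showed that, under a variance condition, empirical risk minimization with privileged information learns at a fast rate. We give a short proof of their bound, with the same logarithmic factor and for arbitrary bounded losses. Apart from the inequalities of Jensen and Markov, it relies only on Sauer's lemma. It uses no concentration inequality for suprema, no contraction principle, no peeling and no fixed-point equation. It needs just one of the three original assumptions, gives explicit constants, and avoids a step of the original argument that is known to be false.

## 1 Introduction

In learning using privileged information [17], each training example $(x,y)$ comes with an extra description $x^*$, which a teacher provides and which is absent at test time. The learner has a space $\mathcal H$ of decision functions of $x$ and a space $\Phi$ of correcting functions of $x^*$. For $z=(x,x^*,y)$, write their losses as

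$$a_h(z)=\ell_X(h(x),y)\in[0,1],\qquad b_\phi(z)=\ell_{X^*}(\phi(x^*),y)\in[0,1].$$

The *Privileged ERM* algorithm of Pechyony and Vapnik [12] returns a pair $f=(h,\phi)$ that minimizes the training average of

$$\ell'_f=\frac1C\,b_\phi+[a_h-b_\phi]_+ . \tag{1}$$

As in [12, Section 4], we take $C\ge1$. Let $R(h)$ be the expectation of $a_h$, and let $h^*$ minimize it over $\mathcal H$. We keep one of the assumptions of [12], numbered 1.3 there.

**Assumption 1.1** *Some $\overline\phi\in\Phi$ satisfies $b_{\overline\phi}=a_{h^*}$ almost surely.*

Let $V$ be the sum of the VC-dimensions of the two loss classes, and let $D$ be the variance constant of the loss (1). Both are defined in Section 2. The main result of [12], Theorem 4.2, says that for $n>VD^2$ the learned decision function satisfies, with probability at least $1-\delta$,

$$R(\widehat h)\le R(h^*)+\frac{CKD}{n}\left(V\ln\frac{n}{VD^2}+\ln\frac1\delta\right), \tag{2}$$

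where $K$ is a constant. That theorem makes two further assumptions and requires $C$ to exceed a threshold $C_1$.

We ask: *how much of empirical process theory does (2) require?* One symmetrization and one geometric series turn out to suffice. The main device is to pass the rescaled excess loss through the parabola $t\mapsto t-4t^2$ before symmetrizing. The empirical second moment, which otherwise needs its own uniform estimate, then cancels. A single exponential moment remains, and it gives both the complexity term and the confidence term.

Section 2 fixes notation and Section 3 proves two lemmas. Section 4 derives the bound. Section 5, which the proof does not use, gives examples that delimit the statement. Section 6 concludes.

**Previous work**

The proof in [12] has three ingredients: an exact-penalty lemma, the claim that the class of losses (1) has VC-dimension $V$, and a general excess risk bound [10, 6, 7]. Sharoni and Sabato [15] refuted the dimension claim. They showed that it holds up to a constant factor for binary losses and $C=1$. For real-valued losses no such factor exists (Section 5). Most of the difficulty lies in the general excess risk bound, whose proof combines Talagrand's inequality, peeling, a localized entropy integral and a fixed-point calculation.

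Several works avoid parts of this machinery.

- Panchenko [11] combines a ghost sample with variance-sensitive chaining. The sample variance remains in his bound.
- Liang, Rakhlin and Sridharan [9] chain the offset Rademacher process, which we also use. They treat the square loss, and handle the quadratic term separately, by contraction or by a lower isometry assumption.
- Zhivotovskiy and Hanneke [18] apply offset processes to binary classification. As they note, their bound loses a logarithm when $n$ is of order $VD^2$.
- Balázs, György and Szepesvári [3] start a chain from an exponential moment condition. They need control of the increments in a fixed metric, which finite VC-dimension does not provide.
- Li, Han and Jun [8, Lemma 21] prove a uniform Bernstein inequality from a pointwise inequality, Jensen's inequality, a cover on the double sample and Markov's inequality. This outline is the closest to that of our Section 4.

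The ghost sample goes back to [16], and nonlinear transformations of the loss are familiar from work on fast rates, for example [1]. The two lemmas of Section 3 are versions of known results and are credited there. Our contribution is the direct reduction (6), the cancellation (9), and their combination with these lemmas into a short, complete proof.

## 2 Definitions

The examples $z_1,\dots,z_n$ are i.i.d., and $\mathrm E_z$ denotes expectation over a fresh example. Put $\mathcal F=\mathcal H\times\Phi$ and $R'(f)=\mathrm E_z\ell'_f$. Let $f'=(h',\phi')$ minimize $R'$, and write

$$\Delta(f)=R'(f)-R'(f')\ge0.$$

Let $\widehat f=(\widehat h,\widehat\phi)$ be any minimizer of $\sum_i\ell'_f(z_i)$. As usual, we take the minimizers to exist, and $\widehat f$ and the suprema below to be measurable.

As in [12, (14)], $D$ is a constant such that

$$\mathrm{Var}_z(\ell'_f-\ell'_{f'})\le D\,\Delta(f)\qquad\text{for all }f\in\mathcal F. \tag{3}$$

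The VC-dimension of a class of $[0,1]$-valued functions $a$ is that of the binary functions $(z,t)\mapsto\mathbf 1[a(z)\le t]$. Let $V$ be the sum of the VC-dimensions of $\{a_h\}$ and $\{b_\phi\}$, with $1\le V<\infty$. We abbreviate

$$B=D+1,\qquad \Lambda=\max\left\{1,\frac{n}{VB^2}\right\}.$$

We need two properties of the loss (1). Since $C\ge1$ and $b+[a-b]_+=\max(a,b)$,

$$0\le\ell'_f\le\max(a_h,b_\phi)\le C\ell'_f. \tag{4}$$

In particular, $\ell'_f$ takes values in $[0,1]$. Since $\ell'_f=\max\{b_\phi/C,\ a_h-(1-1/C)b_\phi\}$, any two pairs $f=(h,\phi)$ and $\tilde f=(\tilde h,\tilde\phi)$ satisfy

$$|\ell'_f-\ell'_{\tilde f}|\le|a_h-a_{\tilde h}|+|b_\phi-b_{\tilde\phi}|. \tag{5}$$

## 3 Review of covering and chaining, with proofs

Sauer's lemma [14] states that a binary class of VC-dimension $d$ produces at most $\sum_{j\le d}\binom mj$ patterns on $m$ points. For any $0<s\le1$, this sum is at most $s^{-d}(1+s)^m\le s^{-d}e^{sm}$.

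The first lemma is the random sampling argument of Dudley [5] and Pollard [13]. We run it on both loss classes at once, so the dimension of the composite class never appears.

**Lemma 3.1** *Let $Q$ be a distribution on finitely many examples, and let $0<\epsilon\le1$. There is a subset of $\mathcal F$ of size at most $(16/\epsilon)^{2V}$ that contains, for each $f\in\mathcal F$, some $\tilde f$ with $\mathrm E_Q|\ell'_f-\ell'_{\tilde f}|\le\epsilon$.*

**Proof** A maximal set with all mutual distances greater than $\epsilon$ is such a cover. So it suffices to bound the size $N\ge2$ of any finite set separated in this way.

Draw a query $(z,t)$, with $z\sim Q$ and $t$ independent and uniform on $[0,1]$. Let the pair $(h,\phi)$ answer with the two bits $\mathbf 1[a_h(z)\le t]$ and $\mathbf 1[b_\phi(z)\le t]$. Two pairs differ in the first bit with probability $\mathrm E_Q|a_h-a_{\tilde h}|$, and in the second with probability $\mathrm E_Q|b_\phi-b_{\tilde\phi}|$. For two members of our set, one of these probabilities exceeds $\epsilon/2$, by (5).

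Make $m=\lfloor(4/\epsilon)\ln N\rfloor$ independent queries. The probability that some two members agree on all of them is at most $\binom N2e^{-m\epsilon/2}\le e^{1/2}/2<1$. Hence some $m$ queries distinguish all $N$ members. Sauer's lemma, applied to each of the two bits with $s=\epsilon/16$, gives

$$N\le s^{-V}e^{2sm}\le(16/\epsilon)^V\sqrt N.\qquad\square$$

The second lemma is Dudley's chaining [4] for the offset process of [9], with an exponential inequality at each level as in [2]. Stated as a moment bound, it follows from one use of concavity. Norms are Euclidean, and $\sigma$ is uniform on $\{-1,1\}^n$.

**Lemma 3.2** *Let $T\subset\mathbb R^n$. Suppose that for every $k\ge1$ there is a set $T_k$ of at most $e^{kL}$ points such that each $v\in T$ lies within distance $2^{-k}r$ of $T_k$. Then*

$$\mathrm E_\sigma\exp\Big(\tfrac12\sup_{v\in T}\big(\langle\sigma,v\rangle-\|v\|^2\big)\Big)\le e^{3L+r^2}.$$

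**Proof** Put $T_0=\{0\}$ and $W_k=\{2^{k-1}(p-q):p\in T_k,\ q\in T_{k-1}\}$, so that $|W_k|\le e^{(2k-1)L}$. Define

$$M_k=\frac1{|W_k|}\sum_{w\in W_k}e^{\langle\sigma,w\rangle-\|w\|^2/2}.$$

Since $\cosh t\le e^{t^2/2}$, we have $\mathrm E_\sigma M_k\le1$.

Given $v\in T$, let $p_k$ be a nearest point of $T_k$, and let $w_k=2^{k-1}(p_k-p_{k-1})\in W_k$. Then $\|w_1\|^2\le2\|v\|^2+r^2/2$, and $\|w_k\|\le3r/2$ for $k\ge2$. As $p_k\to v$, it follows that

$$\sum_{k\ge1}2^{-k}w_k=\frac v2,\qquad\sum_{k\ge1}2^{-k}\|w_k\|^2\le\|v\|^2+2r^2.$$

Keeping only the term $w_k$ in $M_k$ shows that

$$\langle\sigma,w_k\rangle-\tfrac12\|w_k\|^2\le(2k-1)L+\ln M_k.$$

Average these inequalities with weights $2^{-k}$. Since $\sum_k(2k-1)2^{-k}=3$ and the logarithm is concave,

$$\tfrac12\big(\langle\sigma,v\rangle-\|v\|^2\big)\le r^2+3L+\ln\sum_{k\ge1}2^{-k}M_k.$$

The right side does not depend on $v$. Take the supremum, exponentiate and take expectations. $\square$

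## 4 Upper Risk Bound

**Reduction to the composite loss.** By (4), $R(h)\le CR'(h,\phi)$ for every pair. By Assumption 1.1, $CR'(f')\le CR'(h^*,\overline\phi)=R(h^*)$. Therefore

$$R(\widehat h)-R(h^*)\le C\,\Delta(\widehat f). \tag{6}$$

To bound $\Delta(\widehat f)$, we rescale the excess loss to $g_f=(\ell'_f-\ell'_{f'})/(20B)$, so that $|g_f|\le1/20$. By (3), $\mathrm E_z(\ell'_f-\ell'_{f'})^2\le D\Delta(f)+\Delta(f)^2\le B\Delta(f)$. That is, $\mathrm E_zg_f^2\le\mathrm E_zg_f/20$, and so

$$\mathrm E_z(g_f-8g_f^2)\ge\tfrac12\mathrm E_zg_f=\frac{\Delta(f)}{40B}. \tag{7}$$

**The cancellation.** Let $\psi(t)=t-4t^2$. For $|s|,|t|\le1/20$,

$$(\psi(t)-\psi(s))^2=(1-4t-4s)^2(t-s)^2\le2(t-s)^2. \tag{8}$$

The right side is at most $4t^2+4s^2$. When we subtract it from $\psi(t)-\psi(s)$, the terms in $s^2$ cancel:

$$(\psi(t)-\psi(s))-(\psi(t)-\psi(s))^2\ \ge\ t-8t^2-s. \tag{9}$$

Take an independent copy $\bar z_1,\dots,\bar z_n$ of the training sample, and define

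$$v_i(f)=\psi(g_f(\bar z_i))-\psi(g_f(z_i)),\qquad U=\sup_{f\in\mathcal F}\sum_{i=1}^n\big(v_i(f)-v_i(f)^2\big).$$

Apply (9) with $t=g_{\widehat f}(\bar z_i)$ and $s=g_{\widehat f}(z_i)$, and sum over $i$. The definition of $\widehat f$ gives $\sum_ig_{\widehat f}(z_i)\le0$. Hence, by (7),

$$\mathrm E[U\mid z_1,\dots,z_n]\ge\frac{n\Delta(\widehat f)}{40B}.$$

Exchanging $z_i$ and $\bar z_i$ preserves the law of the double sample and changes the sign of $v_i(f)$ for all $f$ at once. Jensen's inequality and this symmetry give

$$\mathrm E\exp\frac{n\Delta(\widehat f)}{80B}\le\mathrm Ee^{U/2}=\mathrm E\,\mathrm E_\sigma\exp\Big(\tfrac12\sup_{f}\big(\langle\sigma,v(f)\rangle-\|v(f)\|^2\big)\Big). \tag{10}$$

**Applying the lemmas.** Fix the double sample, and let $Q$ be the empirical distribution of its $2n$ points. By $(p-q)^2\le2p^2+2q^2$, (8) and $|\ell'_f-\ell'_{\tilde f}|\le1$,

$$\|v(f)-v(\tilde f)\|^2\le8n\,\mathrm E_Q(g_f-g_{\tilde f})^2\le\frac n{B^2}\,\mathrm E_Q|\ell'_f-\ell'_{\tilde f}|.$$

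So Lemma 3.1 with $\epsilon=4^{-k}/\Lambda$ covers $\{v(f):f\in\mathcal F\}$ at radius $2^{-k}\sqrt V$ by at most $(16\cdot4^k\Lambda)^{2V}\le(64\Lambda)^{2Vk}$ points. Lemma 3.2 now applies with $r=\sqrt V$ and $L=2V\ln(64\Lambda)$. Since $6\ln64+1<26$, inequality (10) becomes

$$\mathrm E\exp\frac{n\Delta(\widehat f)}{80B}\le\exp(6V\ln\Lambda+26V). \tag{11}$$

Markov's inequality and (6) complete the proof of the following theorem.

**Theorem 4.1** *Suppose that Assumption 1.1 holds, that $C\ge1$, and that $D$ satisfies (3). For every $n\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,*

$$R(\widehat h)\le R(h^*)+\frac{80\,C(D+1)}{n}\left(6V\ln\max\Big\{1,\frac n{V(D+1)^2}\Big\}+26V+\ln\frac1\delta\right). \tag{12}$$

**Corollary 4.2 (Theorem 4.2 of [12])** *Under the same hypotheses, (2) holds for every $D>0$ and every $n>VD^2$, with a constant $K$ that depends only on $D$ and $V$. If $D\ge1$ and $n\ge2VD^2$, it holds with the absolute constant $K=7000$.*

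**Proof** Put $\rho=n/(VD^2)>1$. Since $\Lambda\le\rho$, the bound (12) implies (2) whenever

$$K\ge80\Big(1+\frac1D\Big)\Big(6+\frac{26}{\ln\rho}\Big).$$

The right side decreases with $n$, so its value at $n=\lfloor VD^2\rfloor+1$ serves for all admissible $n$. It is less than $7000$ when $D\ge1$ and $\rho\ge2$. $\square$

Thus $K$ stays bounded unless $D\to0$ or $n/(VD^2)\to1$. The next section shows that in each of these two limits (2) is false with an absolute constant.

Assumption 1.1 entered only through (6). Without it, (4) and (11) give (12) with $CR'(f')$ in place of $R(h^*)$. This equals the risk of $\phi'$ when $a_{h'}\le b_{\phi'}$ almost surely, which recovers the variant mentioned after Theorem 4.2 in [12].

## 5 When the constant cannot be absolute and the dimensions do not add

We take $C=2$ throughout. The first two examples use the $0/1$ loss and satisfy all the hypotheses of [12, Theorem 4.2]. In both, Assumption 2.1 of [12] is vacuous, because no correcting function has smaller risk than $\overline\phi$, and one can take $C_1=1$.

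**Small $D$.** Let $\mathcal H$ and $\Phi$ each consist of the two constant classifiers, so that $V=2$. Let $I=\mathbf 1[y=-1]$ have mean $p\le1/4$. The best pair is $(+1,+1)$, and the excess losses of the other three pairs are $1/2$, $1-I$ and $1/2-I$. Each has variance at most $p$ and mean at least $1/4$, so (3) holds with $D=4p$.

Fix $n$ and take $\delta=p^n/2$. With probability $p^n>\delta$ all training labels are $-1$, and then $R(\widehat h)-R(h^*)=1-2p$. For fixed $K$, however, the last term of (2) is $O(p\ln(1/p))$ as $p\to0$. So $K$ must depend on $D$.

**Sample size at the threshold.** Let $x$ be uniform on $3d$ points and let $y=+1$ always. Let $\mathcal H$ consist of the classifiers that are negative on at most $d$ points, and let $\Phi$ contain only the constant $+1$. Then $V=d$ and $\ell'_f=a_h$, and (3) holds with $D=1$.

For $n=d+1$, at least $d$ points are unseen, so some empirical minimizer has excess risk $1/3$. At $\delta=1/2$, the last term of (2) is at most $4K/(d+1)$. So on the full range $n>VD^2$, the constant must also depend on $V$.

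**The dimension of the composite class.** Let the examples be $1,\dots,N$ and put $\eta=2^{-N-2}$. Writing $j_i$ for the $i$-th binary digit of $j$, take the loss classes

$$a_j(i)=\tfrac12+(j+j_i)\eta\quad(0\le j<2^N),\qquad b_j(i)=2j\eta\quad(0\le j\le2^N).$$

Each class is pointwise nondecreasing in $j$ and so has VC-dimension $1$. Assumption 1.1 holds because $b_{2^N}=a_0$. The composite loss of $(a_j,b_j)$ at the example $i$ is $a_j(i)-b_j(i)/2=\frac12+j_i\eta$. These losses shatter the $N$ points $(i,\frac12)$. The composite class can therefore have arbitrarily large VC-dimension while $V=2$. Theorem 4.1 applies to it all the same.

## 6 Conclusions

The fast rate of Privileged ERM follows from a pointwise comparison of losses, a quadratic inequality and two short lemmas. The bound (12) holds for every sample size and every $C\ge1$, and it does not need the gap condition in Assumption 2.1 of [12].

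We have not optimized the constants. The proof still uses covers at many scales in Lemma 3.2, and this is what yields the rate $\sqrt{V/n}$, free of logarithms, when $n$ is of order $VD^2$. It would be interesting to know whether this step can be removed as well, and whether the cancellation (9) gives an equally short analysis of SVM+.

## References

[1] J.-Y. Audibert. Fast learning rates in statistical inference through aggregation. *Annals of Statistics*, 37(4):1591–1646, 2009.

[2] J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research*, 8:863–889, 2007.

[3] G. Balázs, A. György, and C. Szepesvári. Chaining bounds for empirical risk minimization. arXiv:1609.01872, 2016.

[4] R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1(3):290–330, 1967.

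[5] R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6(6):899–929, 1978.

[6] E. Giné and V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. *Annals of Probability*, 34(3):1143–1216, 2006.

[7] V. Koltchinskii. *Oracle Inequalities in Empirical Risk Minimization and Sparse Recovery Problems* (Saint-Flour lectures, 2008). Springer, 2011.

[8] Y. Li, H. Han, and K.-S. Jun. Sign betting for misspecified regression: variance adaptivity and optimal approximation. arXiv:2610.20903, 2026.

[9] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In *COLT*, 2015. arXiv:1502.06134.

[10] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34(5):2326–2366, 2006.

[11] D. Panchenko. Symmetrization approach to concentration inequalities for empirical processes. *Annals of Probability*, 31(4):2068–2081, 2003.

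[12] D. Pechyony and V. Vapnik. On the theory of learning with privileged information. In *NIPS*, 2010.

[13] D. Pollard. *Convergence of Stochastic Processes*. Springer, 1984.

[14] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1):145–147, 1972.

[15] M. Sharoni and S. Sabato. On the capacity limits of Privileged ERM. In *AISTATS*, 2023. arXiv:2303.02658.

[16] V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280, 1971.

[17] V. Vapnik and A. Vashist. A new learning paradigm: learning using privileged information. *Neural Networks*, 22(5–6):544–557, 2009.

[18] N. Zhivotovskiy and S. Hanneke. Localization of VC classes: beyond local Rademacher complexities. arXiv:1606.00922, 2016.
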